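# On the Price of Competition in a Secretary Problem with Deferred Selections and Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezra, Feldman and Kupfer introduced a secretary game in which $k$ agents compete for first place and may select any past award that is still available. With one award per agent and random tie-breaking, their equilibrium loses at most a $1/k$ fraction of the optimal welfare. They ask what happens when agents may take several awards. We show that the guarantee fails, and we determine what replaces it.

Suppose that each agent has a quota of $r\ge2$ awards, observes relative ranks, and maximizes her probability of holding the best assigned award. As $k\to\infty$, uniformly in $r$, there are instances on which every Nash equilibrium loses at least a $(1-\frac1r-o(1))\frac{\ln k}{k}$ fraction of the welfare. We construct a Nash equilibrium that matches this bound on all instances.

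For fixed $k$ and $r\to\infty$, the worst-case loss of the best Nash equilibrium tends to the root of $\rho=e^{-1-(k-1)\rho}$, which is about $0.278$ for two agents. We prove this among all equilibria for $2\le k\le6$. For larger $k$ we prove it among equilibria that select only best-so-far awards before the last arrival, and the best available awards from then on.

Ranked tie-breaking and lotteries with fixed weights also lose at least $\frac1{ek}-o(1)$ as $r\to\infty$. In contrast, breaking ties in proportion to unused quota gives a subgame perfect equilibrium with loss $O(\frac1{kr})$.

## 1 Introduction

In the secretary problem, $n$ awards arrive in random order, and a decision maker tries to pick the best one. She must accept or reject each award on the spot. If she could defer her decisions, she would wait for the last arrival and lose nothing.

**Competing Agents.** Ezra, Feldman and Kupfer [4] study how much of this benefit survives competition. In their game, an award stays available until one of $k$ agents takes it, and each agent wants to finish with a better award than her rivals. Under random tie-breaking, selections begin at about time $n/k$. By then the best award so far is likely to be a good one, and the expected welfare is at least a $1-1/k$ fraction of the optimum.

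**Quotas.** An employer usually has more than one position to fill, and agents with several selections are among the open directions in [4]. We give each agent $r$ slots and keep the objective of finishing first. With $kr$ slots in total, one might expect the loss to fall to $O(1/(kr))$, or at worst to stay at $1/k$.

The case $r=2$ shows why neither happens. Roughly, an agent needs her spare slot only if she wins two lotteries, which has probability about $k^{-2}$. She will therefore spend it on an award whose chance of being the best is about $k^{-2}$. Selections then begin near time $n/k^2$. About $\ln k$ best-so-far awards arrive between times $n/k^2$ and $n/k$, and most of them are not among the top $2k$.

This reasoning assumes that everyone competes. A proof must also cover equilibria in which agents threaten one another or discard slots on purpose.

### 1.1 Our Results and Techniques

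Let $\Lambda(k,r)$ be the fraction of the optimal welfare lost by the *best* Nash equilibrium on the worst instance. A lower bound on $\Lambda$ also applies to subgame perfect equilibria, and to agents who use lower places as secondary objectives, as in [4]. Our upper bounds concern the objective of winning alone.

#### 1.1.1 Random Tie-Breaking

**Theorem** (Theorems 3.1 and 3.3). *Under random tie-breaking, as $k\to\infty$ and uniformly in $r\ge2$,*
$$\Lambda(k,r)=\Big(1-\frac1r+o(1)\Big)\frac{\ln k}{k}.$$

Thus a second slot already costs a factor of order $\ln k$, and further slots double the leading constant.

For the lower bound, we show that an agent can secure her fair share of the winning probability, up to an error that is exponentially small in her number of free slots. Whenever the best award so far is left untouched, every agent with many free slots could secure more than her share. Winning probabilities are martingales that sum to one, so this can happen only rarely.

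For the upper bound, we study a zero-sum game between one agent and all the others. We bound the value of transferring a slot between the two sides by the value of a one-dimensional stopping problem. This tells us for how long the other agents can deter an early selection. The result is a Nash equilibrium; we do not show that it is subgame perfect.

For large quotas we find the exact constant. Call a profile *sincere* if agents select only the best award so far before the last arrival, and the best available award from then on. The welfare guarantee in [4] is for a sincere profile. Let $\Lambda^{s}$ be the analogue of $\Lambda$ for sincere equilibria, and let $\rho_k$ be the root of
$$\rho=e^{-1-(k-1)\rho}.$$
For example, $\rho_2\approx0.278$ and $\rho_3\approx0.232$.

**Theorem** (Theorems 3.2 and 3.3, Corollary 4.1). *Under random tie-breaking, for all $k,r\ge2$,*
$$\Lambda^s(k,r)=\rho_k+O\Big(\frac{\ln (kr)}{kr}\Big).$$
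*For $2\le k\le6$, also $\Lambda(k,r)\to\rho_k$ as $r\to\infty$.*

#### 1.1.2 Other Tie-Breaking Rules

Neither a ranking nor fixed lottery weights make the loss vanish as quotas grow. A rule that tracks unused slots does.

**Theorem** (Theorems 4.1 and 4.2). *For fixed $k\ge2$, under ranked tie-breaking or any lottery with fixed weights, $\liminf_{r\to\infty}\Lambda(k,r)\ge\frac1{ek}$. If ties are broken in proportion to free slots, there is a subgame perfect equilibrium with loss $O(\frac1{kr})$.*

### 1.2 Related Work

**Competing Agents.** The closest work is [4]. We take from it the model, and the idea of constraining equilibria by individual guarantees that add up to one. Theorem 4.2 adapts its threshold strategy.

Immorlica, Kleinberg and Mahdian [8] and Karlin and Lei [9] study competing employers who must decide immediately. For known distributions, Ezra, Feldman and Kupfer [5] study immediate decisions, and Gensbittel, Pizarro and Renault [6] study two agents with and without recall. In these games each agent receives one award. We know of no earlier welfare bound for the game of [4] with quotas.

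**Multiple Choices.** Gilbert and Mosteller [7] allow one decision maker several attempts at the best award. Smith [12] studies offers that succeed with a fixed probability. An agent whose rivals always compete faces a combination of these two problems.

Kleinberg [10] shows that one decision maker with $kr$ slots and *no* deferral can keep the loss to $O(1/\sqrt{kr})$. For fixed $k$ and large $r$, our lower bounds show that competition can cost more than deferral gains.

**Travelling Fronts.** Recursion (7) below resembles the lattice equation of Brunet and Derrida [2], and (1) has the form of the usual formula for a front velocity. We estimate the recursion by a change of measure and a ballot theorem. This method is standard for branching random walks; see Addario-Berry and Reed [1].

### 1.3 Paper's Structure

Section 2 defines the game. Section 3 treats random tie-breaking, and Section 4 treats other rules. Section 5 lists open problems. One estimate is proved in the appendix.

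## 2 Model

There are $k\ge2$ agents with $r\ge2$ slots each. Write $R=kr$. An *instance* consists of $n\ge R$ strictly ranked awards with values $y_1\ge\dots\ge y_n\ge0$, where $y_1>0$. Equal values are ranked in a fixed order. The awards arrive in uniformly random order $v_1,\dots,v_n$. Agents know $n$. They observe the relative ranks of the awards that have arrived, and all past selections and assignments.

An agent is *active* if she has a free slot. In round $t\le n$, award $v_t$ arrives, and each active agent either passes or selects one available award. Each selected award is assigned to one of its selectors. After round $n$, play continues without arrivals or passing until all slots are full. The holder of the best assigned award *wins*.

The *leader* is the best award so far. A *record* is an award that is the leader when it arrives. Independently of the past, $v_t$ is a record with probability $1/t$. Given the history through round $t$, the leader is the best of all $n$ awards with probability $t/n$. Let $K_t$ be the number of records, and $A_t$ the number of assignments, in rounds $1,\dots,t$. Let $H_t=\sum_{s\le t}1/s$.

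**Tie-breaking.** A rule has *shares* $w_1,\dots,w_k\ge0$, with $\sum_iw_i=1$, if agent $i$ receives any award she selects with probability at least $w_i$, whatever the history and the other selections. Uniformly random tie-breaking has shares $1/k$. Ranked tie-breaking has shares $(1,0,\dots,0)$. A lottery with fixed weights has the normalized weights as its shares.

**Equilibrium notions.** Strategies may be randomized and may depend on the whole history. An agent's utility is her probability of winning. *Equilibrium* means Nash equilibrium. It is *subgame perfect* if it induces an equilibrium after every history.

A profile is *sincere* if, with probability one, only leaders are selected before round $n$, and from round $n$ on every active agent selects the best available award.

**Welfare.** The *loss* of a profile is $1-\mathbb E[\mathrm{SW}]/\mathrm{OPT}$, where $\mathrm{SW}$ is the total value assigned and $\mathrm{OPT}=y_1+\dots+y_R$. We set
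$$\Lambda(k,r)=\sup_{\text{instances}}\ \inf_{\text{equilibria}}\ \text{loss},$$
and define $\Lambda^s\ge\Lambda$ by restricting the infimum to sincere equilibria. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Random Tie-Breaking

Section 3.1 gives tools that apply to every rule with shares. Section 3.2 proves the lower bounds for random tie-breaking, and Section 3.3 matches them.

### 3.1 General Observations

Let $w=\max_iw_i$, and define
$$\beta=\max_{x>1}\frac{\ln x}{1+w(x-1)}.\tag{1}$$
Let $z$ be the maximizer, and put $\theta=w(z-1)$. The definition and the first-order condition give
$$\ln z=\beta(1+\theta),\qquad wz=1/\beta.\tag{2}$$
Taking $x=e$ shows that $1/\beta\le1+w(e-1)$. Hence $\beta\ge1/e$ and $\theta=1/\beta-w\le e-1$. In particular $e^\theta<6$.

For random tie-breaking, $w=1/k$, and (2) gives $\rho_k=1/z=\beta/k$. Taking $x=k+1$ gives $\beta\ge\frac12\ln(k+1)>\frac12$. Also $\ln k=\beta+\ln\beta+1-\rho_k$, so $\beta\sim\ln k$ as $k\to\infty$.

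Put $\eta(a)=7e^{-a\beta}$.

**Lemma 3.1.** *Fix the strategies of the other agents and a history at the end of round $t\le n$. If agent $i$ has at least $a$ free slots, she can play so that, with probability at least*
$$w_i\big(1-t/n-\eta(a)\big),$$
*the best award arrives after round $t$ and is assigned to her.*

*Proof.* Let $s=\max\{t,\lfloor ne^{-a\beta}\rfloor\}$. The claim is trivial if $s=n$. Otherwise, the agent passes through round $s$. She then competes for each new record until she has received $a$ of them. If selecting would give her the record with probability $\pi\ge w_i$, she selects it with probability $w_i/\pi$.

Up to her $a$-th success, her successes are distributed as independent Bernoulli variables with means $w_i/u$, for $s<u\le n$. Let $N$ be the sum of these variables. Since $\sum_{u=s+1}^n1/u\le1+a\beta$,
$$\Pr[N\ge a]\le z^{-a}\,\mathbb E[z^N]\le z^{-a}e^{\theta(1+a\beta)}\le6e^{-a\beta}.$$
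So for each $u>s$, the probability that $v_u$ is the best award and she receives it is at least $(1-6e^{-a\beta})\frac{w_i}{u}\cdot\frac un$. Sum over $u$, and use $s/n\le t/n+e^{-a\beta}$. ∎

Now fix an equilibrium. Condition on a history of positive probability that ends just after the arrival of $v_t$, and define:

- $U_i(t)$, the probability that agent $i$ wins;
- $q_t$, the probability that the leader is unassigned at the end of round $t$;
- $\pi_i$, the probability that an active agent $i$ would receive the leader by selecting it, taken to be zero if the leader is unavailable.

Each $U_i$ is a martingale, and $\sum_iU_i(t)=1$. We always have $\pi_i\ge q_t$. If the leader is available, then $\pi_i\ge q_t+(1-q_t)w_i$.

An agent can pass, or select an available leader, and then use Lemma 3.1. Neither deviation is profitable, which gives the following.

**Observation 3.1.** *Let $a\ge0$. If agent $i$ has at least $a$ free slots, then*
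$$U_i(t)\ge w_i\big(1-t/n-\eta(a)\big).\tag{3}$$
*If she has at least $a+1$ free slots, then*
$$U_i(t)\ge\pi_i\,t/n+w_i\big(1-t/n-\eta(a)\big).\tag{4}$$

All our lower bounds use the instance $I_n$, in which the top $R$ awards have value $1$ and the other $n-R$ have value $0$.

**Observation 3.2.** *On $I_n$, for every $T\le n$, the loss of any profile is at least $(1-RT/n)\,\mathbb E[A_T]/R$.*

*Proof.* With probability at least $1-RT/n$, the first $T$ awards all have value zero. This event is independent of their relative order, and hence of $A_T$. When it occurs, $\mathrm{SW}\le R-A_T$. ∎

### 3.2 Lower Bounds

**Theorem 3.1.** *Under random tie-breaking, as $k\to\infty$ and uniformly in $r\ge2$,*
$$\Lambda(k,r)\ge\Big(1-\frac1r-o(1)\Big)\frac{\ln k}k.$$

*Proof.* Set
$$m=\lceil r/\sqrt k\rceil,\qquad a=r-m,\qquad n=\lfloor ke^{a\beta}\rfloor,\qquad T=\Big\lfloor\frac n{R\ln k}\Big\rfloor.$$
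We have $(1-2/\sqrt k)(r-1)\le a\le r-1$ and $\ln r\le r-1$. Hence $T\ge1$ for large $k$, and uniformly in $r$,
$$H:=\sum_{t=1}^T\frac1{t+1}=a\beta-\ln r-\ln\ln k+O(1)=(1+o(1))(r-1)\ln k.$$

Fix an equilibrium on $I_n$. Call an agent *rich* in a round if she starts it with at least $a+1$ free slots. Let $N_t$ be the number of rich agents in round $t$.

Fix $t\le T$. Let $\tau_i$ be the minimum of $t$ and the first round in which agent $i$ is not rich. She receives at most one award per round, so she starts round $\tau_i$ with at least $a$ free slots. By (3) and (4),
$$U_i(\tau_i)\ge\frac{1-t/n-\eta(a)}k+\frac tn\,q_t\,\mathbf 1[i\text{ is rich in round }t].$$
Optional stopping gives $\sum_i\mathbb E[U_i(\tau_i)]=1$. Summing over $i$ and rearranging,
$$\mathbb E[q_tN_t]\le1+\eta(a)\frac nt\le1+\frac{7k}t.\tag{5}$$
An agent who is not rich has received at least $m$ awards. So $N_t<k/2$ implies $A_T\ge km/2$. By Markov's inequality and (5),
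$$\mathbb E[q_t]\le\Pr[N_t<k/2]+\frac2k\mathbb E[q_tN_t]\le\frac{2\,\mathbb E[A_T]}{km}+\frac2k+\frac{14}t.$$

Consider the rounds $t\le T$ such that the leader has been assigned by the end of round $t$ and $v_{t+1}$ is a record. These rounds have distinct leaders. Therefore
$$\mathbb E[A_T]\ge\sum_{t=1}^T\frac{1-\mathbb E[q_t]}{t+1}\ge H\Big(1-\frac2k-\frac{2\,\mathbb E[A_T]}{km}\Big)-14.$$
Since $H/(km)=O(\ln k/\sqrt k)$, this gives $\mathbb E[A_T]\ge(1-o(1))(r-1)\ln k$. Apply Observation 3.2, noting that $RT/n\le1/\ln k$. ∎

For $r=2$ and large $k$, this instance has fewer than $k^2$ awards. We turn next to large quotas.

**Theorem 3.2.** *Under random tie-breaking, $\Lambda^s(k,r)\ge\rho_k-O(\ln R/R)$.*

The proof rests on a condition under which everyone must compete.

**Lemma 3.2.** *In a sincere equilibrium, consider a history of positive probability in round $t<n$ at which the leader is available. If every agent has at least $7+\ln(n/t)/\beta$ free slots, then every agent selects the leader with probability one.*

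*Proof.* Let $a+1$ be the smallest number of free slots, and write $\eta=\eta(a)$. Since $e^{6\beta}\ge(k+1)^3>7k$, we have $\eta<t/(kn)$.

Suppose that agent $i$ passes with positive probability. The histories that can follow her pass then have positive probability, so the guarantees of the other agents apply at them. Let $q$ be the probability that no other agent selects the leader.

If another agent takes the leader, Lemma 3.1 shows that the others win with total probability at least $t/n+\frac{k-1}k(1-t/n-\eta)$. If nobody takes it, then (4), applied in round $t+1$, gives the others at least $\frac{k-1}k(1-\eta)$. So passing gives agent $i$ at most
$$\frac{1-t/n}k+\frac{qt}{kn}+\frac{k-1}k\eta.$$
By selecting the leader and then using Lemma 3.1, she gets at least
$$\Big(q+\frac{1-q}k\Big)\frac tn+\frac{1-t/n-\eta}k.$$
Since $k\ge2$, her gain is at least $t/(kn)-\eta>0$, a contradiction. ∎

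*Proof of Theorem 3.2.* Let $d=\lceil3\ln R/\ln z\rceil$ and $n=\lfloor e^{(r-7-d)\beta}\rfloor$. Since $\beta\le\ln z$ and $\beta=O(\ln k)$, we have $(7+d)\beta=O(\ln R)$. If $n<R^2$, then $\rho_k=r\beta/R=O(\ln R/R)$, and there is nothing to prove. Otherwise, let $T=\lfloor n/R^2\rfloor$, and fix a sincere equilibrium on $I_n$.

Consider an ideal process that gives each record, on arrival, to a uniformly random agent. Let $B^i_t$ count the records given to agent $i$ by round $t$. Let $E$ be the event that
$$B^i_t\le d+(\ln t)/\beta\qquad\text{for all }i\text{ and all }1\le t\le T.$$
As long as these inequalities hold, the slot condition of Lemma 3.2 is satisfied. We can therefore couple the equilibrium with the ideal process so that $A_T=K_T$ on $E$.

The process $z^{B^i_t}/\prod_{s\le t}(1+\theta/s)$ is a nonnegative martingale with mean one. By (2), its denominator is at most $6t^\theta\le6z^{(\ln t)/\beta}$. The maximal inequality and a union bound give $\Pr[E^c]\le6kz^{-d}\le6/R^2$.

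Also $\mathbb E[K_T^2]\le(H_T+1)^2=O(R^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[A_T]\ge H_T-\mathbb E[K_T\mathbf 1_{E^c}]\ge H_T-O(1)\ge r\beta-O(\ln R).$$
Observation 3.2 completes the proof. ∎

### 3.3 A Matching Equilibrium

**Theorem 3.3.** *Under random tie-breaking, every instance has a sincere equilibrium whose loss is at most each of*
$$\rho_k+O\Big(\frac{\ln R}R\Big)\qquad\text{and}\qquad\Big(1-\frac1r\Big)\rho_k+O\Big(\frac{\ln r}{R}+\rho_k^2\Big).$$

Since $\rho_k\sim(\ln k)/k$, the second bound matches Theorem 3.1 uniformly in $r$. We first show that it suffices to delay the first selection.

**Lemma 3.3.** *Under any tie-breaking rule, suppose that a sincere profile makes no selection in the first $T$ rounds, where $0\le T<n$. Let $x=\ln\frac n{T+1}$. Then the loss is at most each of*
$$\frac{1+x}R\qquad\text{and}\qquad\frac{2+\max\{0,x-\ln R\}}R+\Big(\frac{2+x}R\Big)^2.$$

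*Proof.* Let $A=A_{n-1}$. An award assigned before round $n$ is either the leader of round $T+1$ or a later record. Hence $\mathbb E[A]\le1+x$ and $\mathbb E[A^2]\le(2+x)^2$.

Let $Z$ count the assigned awards outside the top $R$. All of them are assigned before round $n$. The probability that $v_t$ is a record outside the top $R$ is at most $(1-t/n)^R/t$. So
$$\mathbb E[Z]\le1+\int_{T+1}^\infty e^{-Rt/n}\frac{dt}t\le2+\max\{0,x-\ln R\}.$$

For $m\le R$, let $D_m\le Z$ count the top $m$ awards that are never assigned. If $D_m>0$, then all $R-A$ awards assigned from round $n$ on lie in the top $m$. In that case $D_m\le A-(R-m)$, and in particular $R-m\le A$. It follows that
$$\frac{D_m}m\le\frac AR,\qquad\frac{D_m}m=\frac{D_m}R+\frac{D_m}m\cdot\frac{R-m}R\le\frac ZR+\frac{A^2}{R^2}.$$
Finally, put $\delta_m=y_m-y_{m+1}$ for $m<R$, and $\delta_R=y_R$. Then $\mathrm{OPT}=\sum_m\delta_mm$ and $\mathrm{OPT}-\mathrm{SW}\le\sum_m\delta_mD_m$. Taking expectations gives both bounds. ∎

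**An auxiliary game.** One agent plays a zero-sum game against a team of $k-1$ opponents. Only leaders may be selected, ties are broken at random, and play ends after round $n$. The agent's payoff is $n$ times the probability that she receives the best award. A state $(a,b)$ lists her free slots $a$ and the opponents' free slots $b\in\mathbb Z_{\ge0}^{k-1}$.

Let $V_t(a,b)$ be the value in round $t$ when the leader is available. Let $F_t(a,b)$ be the value at the end of round $t$ when the leader has been assigned, counting only later awards. Both vanish for $a=0$. We have $F_n=V_{n+1}=0$, and
$$F_{t-1}=\tfrac1tV_t+\big(1-\tfrac1t\big)F_t.\tag{6}$$

For $a\ge1$, the value $V_t(a,b)$ is that of the following matrix game. Put $X=t+F_t(a-1,b)$. For each active opponent $l$, put $Y_l=F_t(a,b-e_l)$, where $e_l$ is the $l$-th unit vector. The team chooses the set $J$ of active opponents who select. If the agent selects, she gets
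$$S(J)=\frac{X+\sum_{l\in J}Y_l}{1+|J|}.$$
If she passes, she gets the average of $Y_l$ over $J$, or $W=V_{t+1}(a,b)$ if $J$ is empty.

**Observation 3.3.** *This matrix game has a pure saddle point. Its value is at least $\min_JS(J)$. Either equality holds, or the value is at most $Y_l$ for every active $l$.*

*Proof.* Selecting guarantees $\min_JS(J)$. Let $Y=Y_{l^*}$ be the smallest $Y_l$, with $Y=\infty$ if no opponent is active.

If $X\ge Y$, some nonempty $J$ minimizes $S$, and $S(J)\le X$. The average of $Y_l$ over $J$ is then at most $S(J)$, so (select, $J$) is a saddle point.

If $X<Y$, a saddle point is (select, $\emptyset$) when $W\le X$, (pass, $\emptyset$) when $X<W\le Y$, and (pass, $\{l^*\}$) when $W>Y$. Each has value at most $Y$. ∎

The next lemma is the main step. It bounds the value of moving one slot from an opponent to the agent, uniformly over the opponents' slots. Define $G_t(0)=t$. For $a\ge1$, define $G_n(a)=0$ and
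$$G_{t-1}(a)=\min\Big\{t-1,\ \frac1{kt}G_t(a-1)+\Big(1-\frac1{kt}\Big)G_t(a)\Big\}.\tag{7}$$
By induction, $G_t(a)$ lies in $[0,t]$ and is nonincreasing in $a$.

**Lemma 3.4.** *If $a\ge1$, $b_j\ge1$ and $1\le t\le n$, then*
$$F_t(a,b-e_j)-F_t(a-1,b)\ge G_t(a).$$

*Proof.* We use backward induction on $t$. Both sides vanish at $t=n$. Assume the claim at time $t$ for all $a,b,j$. By (6) and (7), it suffices to prove
$$V_t(a,b-e_j)-V_t(a-1,b)\ge\tfrac1kG_t(a-1)+\big(1-\tfrac1k\big)G_t(a).\tag{8}$$
Let $J$ minimize $S$ at the state $(a,b-e_j)$. Put $\pi=1/(1+|J|)\ge1/k$ and $M=F_t(a-1,b-e_j)$. Then
$$V_t(a,b-e_j)\ge\pi(t+M)+\pi\sum_{l\in J}F_t(a,b-e_j-e_l).\tag{9}$$

*Case 1: $V_t(a-1,b)\le M$.* By induction, each term of the sum in (9) is at least $M+G_t(a)$. So the left side of (8) is at least $\pi t+(1-\pi)G_t(a)$.

*Case 2: $V_t(a-1,b)>M$.* Then $a\ge2$. At the state $(a-1,b)$ we have $Y_j=M$, so Observation 3.3 says that the value there is the minimum of $S$. Every member of $J$ is active in that state, and therefore
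$$V_t(a-1,b)\le\pi\big(t+F_t(a-2,b)\big)+\pi\sum_{l\in J}F_t(a-1,b-e_l).$$
Subtract this from (9), and apply the induction hypothesis term by term. The left side of (8) is at least $\pi G_t(a-1)+(1-\pi)G_t(a)$.

In both cases (8) follows, since $t\ge G_t(a-1)\ge G_t(a)$ and $\pi\ge1/k$. ∎

We also need to know for how long $G_t(r)$ equals its cap $t$. The proof is in the appendix.

**Lemma 3.5.** *There is an integer $0\le T<n$ such that $G_t(r)=t$ for all $t\le T$, and*
$$\frac n{T+1}=O\big(r^{3/2}\beta\,e^{r\beta}\big).$$

*Proof of Theorem 3.3.* Take $T$ from Lemma 3.5.

*Step 1: an early selection can be punished.* Suppose that agent $i$ takes the leader in a round $t\le T$, while every other agent still has $r$ free slots. We show that the others can hold her winning probability to at most $1/k$.

Let $\mathbf r=(r,\dots,r)$, $\omega=F_t(r-1,\mathbf r)$ and $\psi=F_t(r,\mathbf r-e_1)$. Consider the position in which one agent has $r-1$ slots and the others have $r$. Let each of the $k$ agents use her optimal strategy as the single agent of the auxiliary game. At most one of them receives the best award, and it arrives after round $t$ with probability $1-t/n$. Hence
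$$\omega+(k-1)\psi\le n-t.$$
Lemma 3.4 gives $\psi\ge\omega+t$. Together these imply $(t+\omega)/n\le1/k$.

The other agents now follow the team's optimal strategy, which is pure by Observation 3.3. They credit agent $i$ with $r-1$ slots, and reduce this count only when she receives a leader. Once the count is zero, they pass until round $n$. From round $n$ on, they select the best available award. These conventions are optimal for the team, so agent $i$ receives the best award with probability at most $(t+\omega)/n$.

The same bound holds for her probability of winning. If an opponent is active in round $n$, the best award is assigned, so she wins only by holding it. Otherwise, the opponents filled their last slot with the leader of some round $s<n$, while her count $a$ was positive. She then wins only if a later record arrives. This has probability $1-s/n=F_s(a,0)/n$, which the auxiliary game already credits to her.

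*Step 2: play after round $T$.* Consider the restricted game that starts in round $T+1$ with all slots free and permits only sincere moves. Its agents observe only the record times and the selections and assignments of leaders. This game is finite and symmetric, and it has perfect recall. Every finite game has an equilibrium invariant under its symmetries [11]. In such an equilibrium $\sigma$, each agent wins with probability $1/k$.

*Step 3: the equilibrium.* All agents pass through round $T$ and then play $\sigma$. They treat any selection of a non-leader before round $n$ as a pass. If an agent takes a leader by round $T$, the others respond as in Step 1. This profile is sincere.

A deviator who takes a leader by round $T$ wins with conditional probability at most $1/k$. Any other deviation induces a strategy in the restricted game: replace selections of non-leaders by passes, and play sincerely from round $n$ on.

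This replacement does not lower her winning probability. If the best award is assigned before round $n$, the winner is unchanged. If it is available in round $n$ and she is active in the restricted game, she can do no better than select it. If she is inactive there, she has spent all $r$ slots on leaders, and the two plays coincide. So no deviation gives more than $1/k$.

*Step 4: welfare.* Apply Lemma 3.3, where by Lemma 3.5
$$x\le r\beta+\tfrac32\ln r+\ln\beta+O(1).$$
The first bound follows from $r\beta/R=\rho_k$. For the second, $\ln k-\ln\beta=\ln z\ge\beta$ gives $x-\ln R\le(r-1)\beta+O(\ln r)$. Also $2+x=O(r\beta)$, so the squared term is $O(\rho_k^2)$. ∎

By Lemma 3.3 with $T=0$, every sincere profile loses at most $(1+\ln n)/R$. So for fixed $k$, an instance that forces a constant loss in every equilibrium must have size exponential in $r$, as ours do.

## 4 Other Tie-Breaking Rules

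### 4.1 Rules with Fixed Shares

The next bound holds for all equilibria, and it includes ranked tie-breaking.

**Theorem 4.1.** *Fix $k\ge2$ and shares $w_1,\dots,w_k$, and define $\beta$ by (1). Under any rule with these shares,*
$$\liminf_{r\to\infty}\Lambda(k,r)\ge\frac{\min\{1,\beta\}}k\ge\frac1{ek}.$$

*Proof.* Let $r$ be large, and set
$$\gamma=\min\{1,\beta\},\qquad\lambda=r^{2/3},\qquad n=\lfloor e^{\gamma(r-1)-2\lambda}\rfloor,\qquad T=\lfloor n/R^2\rfloor.$$
Fix an equilibrium on $I_n$. Suppose that in round $t$ the leader is available and every agent has at least $a+1$ free slots. Then $\sum_i\pi_i\ge1+(k-1)q_t$, so summing (4) over the agents gives
$$q_t\le\eta(a)\,n/t.$$
If $A_{t-1}\le H_t+\lambda$, we may take $a=r-1-A_{t-1}\ge0$. Since $H_t\le1+\ln t$, we obtain
$$q_t\le7e^{-\gamma(r-1)+A_{t-1}}\,n/t\le7e^{1-\lambda}.$$

Call a round $t\le T$ a *miss* if $A_{t-1}\le H_t+\lambda$ and $v_t$ is a record that is not assigned in round $t$. The probability of any miss is at most $7e^{1-\lambda}H_T=o(1)$. By Kolmogorov's inequality, $|K_t-H_t|\le\lambda$ for all $t\le T$, except with probability at most $H_T/\lambda^2=o(1)$.

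Outside these two exceptional events, $A_t\ge K_t$ for all $t\le T$, by induction on $t$. Indeed, when a record arrives, either it is assigned at once, or $A_{t-1}>H_t+\lambda\ge K_t$. Hence $\mathbb E[A_T]\ge(1-o(1))(H_T-\lambda)=(\gamma-o(1))r$, and Observation 3.2 applies. ∎

**Corollary 4.1.** *Under random tie-breaking, $\lim_{r\to\infty}\Lambda(k,r)=\rho_k$ for $2\le k\le6$.*

*Proof.* By (1), $\beta\le1$ if and only if $k\ln x\le k-1+x$ for all $x>1$. The tightest case is $x=k$, which reads $\ln k\le2-1/k$ and holds for $2\le k\le6$. For these $k$, Theorem 4.1 gives the lower bound $\beta/k=\rho_k$. Theorem 3.3 gives the upper bound. ∎

### 4.2 Proportional Tie-Breaking

Under *proportional tie-breaking*, each selector receives the award with probability proportional to her number of free slots. The strategy of [4] then works with slots in place of agents.

Let $\ell$ be the current total number of free slots. In a round $t<n$, an active agent selects the leader if it is available and $t>n/\ell$, and otherwise passes. From round $n$ on, she selects the best available award.

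**Theorem 4.2.** *Under proportional tie-breaking, this profile is a subgame perfect equilibrium. Its loss is $O(1/R)$ on every instance.*

*Proof.* Consider an agent who has $a$ of the $\ell\ge1$ free slots and follows the strategy. We claim the following, whatever the others do.

1. If the leader is available, she receives the best award with probability at least $a/\ell$.
2. If the leader has been assigned by the end of round $t\le n$, then with probability at least $(1-t/n)\,a/\ell$ the best award arrives later and she receives it.

Both claims are trivial for $a=0$. Selections of non-leaders by others only lower $\ell$, which improves the bounds. We use backward induction. Claim 2 follows from Claim 1 at the next record, which exists with probability $1-t/n$. Claim 1 is immediate from round $n$ on. For $t<n$, put $s=t/n$.

If $s\le1/\ell$, she passes. If another agent takes the leader, she gets at least $a(1-s)/(\ell-1)\ge a/\ell$. If nobody does, Claim 1 applies in the next round.

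If $s>1/\ell$, she receives the leader with probability $\pi\ge a/\ell$. She then gets at least
$$\frac{a(1-s)}{\ell-1}+\pi\Big(s-\frac{1-s}{\ell-1}\Big).$$
The bracket is positive, and the expression equals $a/\ell$ at $\pi=a/\ell$. This proves the claims.

Add $t/n$ to the guarantee of the leader's holder, if there is one. In every subgame whose winner is still undecided, the guarantees then sum to one. So no agent can gain by deviating. The welfare bound follows from Lemma 3.3 with $T=\lfloor n/R\rfloor$, for which $x\le\ln R$. ∎

## 5 Discussion and Future Directions

The $1-1/k$ guarantee of [4] does not extend to quotas, even for two slots per agent and the best equilibrium. When $r=1$, giving a lottery ticket to each agent is the same as giving one to each free slot. For larger quotas and many agents, the first rule loses a fraction of order $(\ln k)/k$, while the second loses $O(1/(kr))$.

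Several questions remain open.

- Can the bounds of Theorem 3.3 be attained by a subgame perfect equilibrium, or under lexicographic preferences over all places? Our lower bounds cover both settings, but our construction uses punishments that need not be credible.
- For fixed $k\ge7$ and $r\to\infty$, can an insincere equilibrium lose less than $\rho_k$? Our bounds place the limit points of $\Lambda(k,r)$ in $[1/k,\rho_k]$, and within a factor $1-o(1)$ of $\rho_k$ as $k$ grows.
- How does the loss depend on the quotas when they are unequal?

## Appendix A. Proof of Lemma 3.5

We use the following ballot theorem.

**Theorem** (Daniels [3]). *Place $r$ independent uniform points in $[0,L]$, and let $0<r\beta<L$. With probability $1-r\beta/L$, every interval $[0,u]$ contains at most $u/\beta$ of the points.*

Let $t_0=\lfloor ne^{-r\beta-1}\rfloor$, and let $C$ be a sufficiently large absolute constant. If $t_0<Cr^{3/2}\beta$, then $T=0$ satisfies the lemma. So assume that $t_0\ge Cr^{3/2}\beta$. In particular, $t_0\ge r$.

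By (7) and monotonicity in $a$, we have $G_{t-1}(r)\ge\min\{t-1,G_t(r)\}$. Hence $G_t(r)=t$ for all $t\le T:=\lfloor G_{t_0}(r)\rfloor$, and $T\le t_0<n$. It remains to show that
$$G_{t_0}(r)=\Omega\big(t_0/(r^{3/2}\beta)\big).\tag{10}$$

**A stopping problem.** For $t_0<s\le n$, let $\xi_s$ be independent Bernoulli variables with means $1/(ks)$. Put $N_t=\sum_{t_0<s\le t}\xi_s$. A controller observes these variables in order. She may stop at any time $t\in\{t_0,\dots,n\}$, at cost $t$, and she must stop when $N_t=r$. If she never stops, she pays nothing. Recursion (7) is the Bellman equation of this problem, so its minimum expected cost is $G_{t_0}(r)$.

**A change of measure.** Let $Q$ be the law under which the $\xi_s$ are independent with means $z/(ks)=1/(\beta s)$. The likelihood ratio of the original law to $Q$, up to time $t$, is
$$Z_t=z^{-N_t}\prod_{\substack{t_0<s\le t\\ \xi_s=0}}\frac{1-1/(ks)}{1-z/(ks)}.$$
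Each factor is at least $1+\theta/s$. Since $\theta<2$, we have $\prod_{t_0<s\le t}(1+\theta/s)=\Omega((t/t_0)^\theta)$. When $N_t\le r$, the omitted factors have product at most $(1+2/t_0)^r\le e^2$. By (2), there is therefore an absolute constant $c>0$ such that
$$tZ_t\ge c\,t_0\,z^{\ln(t/t_0)/\beta-N_t}\qquad\text{whenever }N_t\le r.$$

Let $B$ be the event that $N_n=r$ and $N_t\le\ln(t/t_0)/\beta$ for all $t$. On $B$, every admissible stopping rule $\tau$ stops, and $\tau Z_\tau\ge ct_0$. The expected cost of $\tau$ equals $\mathbb E_Q[\tau Z_\tau;\ \tau\le n]$. Hence
$$G_{t_0}(r)\ge c\,t_0\,Q(B).\tag{11}$$

**The probability of $B$.** Put $L=\ln(n/t_0)\in[r\beta+1,r\beta+2]$. Let $\Pi$ be a Poisson process of rate $1/\beta$ on $[0,L]$. Its increment over $(\ln\frac{s-1}{t_0},\ln\frac s{t_0}]$ is Poisson with mean $\frac1\beta\ln\frac s{s-1}$. Since $\beta>\frac12$, this is within total variation distance $O(1/s^2)$ of the law of $\xi_s$ under $Q$. So we can couple the two processes to have $N_t=\Pi(\ln(t/t_0))$ for all $t$, except with probability $O(1/t_0)$.

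The mean of $\Pi(L)$ lies in $[r,r+4]$. By Stirling's formula, $\Pr[\Pi(L)=r]=\Omega(r^{-1/2})$. Given this event, the points are independent and uniform. By the ballot theorem, $\Pi(u)\le u/\beta$ then holds for all $u$ with probability $1-r\beta/L\ge1/(r\beta+1)$. Thus
$$Q(B)\ge\Omega\Big(\frac1{r^{3/2}\beta}\Big)-O\Big(\frac1{t_0}\Big)=\Omega\Big(\frac1{r^{3/2}\beta}\Big),$$
by the choice of $C$. Together with (11), this proves (10). ∎
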